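# Optimal White Box Attenuation for Images via Bilateral Front Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparsifying front end is known to attenuate white box $\ell_\infty$ attacks on a random linear classifier by a factor $K\,\mathrm{polylog}(N)/N$, provided that the input is $K$-sparse in a localized orthonormal basis and the signal-to-noise ratio (SNR) is high. We determine how far this can be improved for $N$-pixel images with $K\ge\sqrt N$ edges. The best attenuation available from any orthonormal basis has order $\sqrt{K/N}$, or $(K/N)\log(N/K)$ if the edges are connected. We construct a cascade of bilateral filters that attains order $K/N$, with no logarithmic factor and no SNR condition, and we prove that no front end does better. The same orders hold for random ReLU networks of any fixed depth.

## I. Introduction

Since the discovery of adversarial examples [3], [4], many defenses have tried to clean the input before it reaches the classifier. The linear case shows what is at stake. A perturbation of size $\epsilon$ in each of $N$ coordinates can move $w^Tx$ by $\epsilon\|w\|_1$, which has order $\epsilon N$ for random weights.

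Gopalakrishnan, Marzi, Cekic, Madhow and Pedarsani [1] reduce this to $\epsilon K\,\mathrm{polylog}(N)$ by keeping the $K$ largest coefficients of the input in an orthonormal basis $(\psi_k)$. Their white box theorem assumes that the input is $K$-sparse, that the attack cannot change which coefficients are kept, and that $\|\psi_k\|_1=O(\log N)$. They suggest learned bases, overcomplete representations and adaptive selection rules as routes to improvement.

For images, sparsity and localization conflict. If the constant image $\mathbf 1$ is a combination of $K$ orthonormal vectors, then Cauchy–Schwarz gives
$$N=\|\mathbf 1\|_1\le\sqrt{KN}\,\max_k\|\psi_k\|_1 .$$
The hypotheses therefore exclude even a uniform gray picture once $K\ll N/\log^2N$. To compare front ends on images, we need a measure of sparsity that refers to no basis. We use the number $K$ of *edges*, meaning adjacent pairs of pixels with different values.

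If the defender knew the regions on which the image is constant, it could average over each one. A region of area $A$ would contribute distortion $\epsilon\sqrt A$, and $\sqrt A$ is at most its perimeter. This suggests a total of order $\epsilon K$. The difficulty is that the adversary can hide faint edges, and so can influence any estimate of the regions. We show that order $\epsilon K$ is nevertheless achievable. The idea is to tie contrast to spatial scale, so that the adversary's influence on the treatment of each contrast is concentrated on a few scales.

### A. Contributions

As in [1], the image is fixed and the distortion is averaged over random weights. For $\sqrt N\ll K\ll N$, we obtain the following optimal orders of attenuation on the worst image.

| Front end | $K$ connected edges | $K$ arbitrary edges |
|---|---|---|
| Coefficient selection in the best orthonormal basis | $(K/N)\log(N/K)$ | $\sqrt{K/N}$ |
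| Unrestricted | $K/N$ | $K/N$ |

- We construct an explicit front end with distortion $O(\epsilon(K+\sqrt N))$ against the optimal white box attack. It needs no SNR condition and no knowledge of $K$ (Theorem 1).
- We prove a matching lower bound for every front end (Theorem 2).
- We prove the first row of the table for every orthonormal basis and, with Gaussian weights, every rule for selecting coefficients. The Haar basis attains both entries, so learning the basis cannot improve these worst-case orders (Theorem 3 and Proposition 3).
- We transfer the results to random ReLU networks without a local linearity approximation (Theorem 4).

### B. Notation

The letters $c,C$ denote positive absolute constants whose values may change. Pixels are denoted by $u,v$, and $\delta_u$ is the unit vector at $u$. We write $|u-v|$ for the $\ell_\infty$ distance between pixels and $\mathbf 1_G$ for the indicator of a set $G$.

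## II. Related Work

### A. Front End Defenses

The random weight model and the $K\,\mathrm{polylog}(N)$ bound come from [1] and its conference version [2]. Guo et al. [5] test total variation minimization as a defense. Bilateral filters are used as defenses in [16], and together with additive noise in [17]. We know of no earlier bound for a bilateral defense in terms of $K$ and $N$.

### B. Sparse Representations of Images

Edges, total variation and Haar coefficients are closely related [6], but the standard estimates lose logarithms in two dimensions. The best bound for our problem that we can extract from the literature uses Hütter and Rigollet [7, Proposition 4]: the columns of the pseudoinverse of the discrete gradient have norm $O(\sqrt{\log N})$. Thresholding the observed gradient at $2\epsilon$, applying this pseudoinverse and restoring the mean then gives distortion $O(\epsilon K\sqrt{\log N}+\epsilon\sqrt N)$. Theorem 1 removes the logarithm.

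Arguments that control only the total variation of the error meet another logarithm. For Gaussian weights, the largest ratio of the weight of a pixel set to its perimeter has order $(\log N)^{3/4}$ [8], a phenomenon going back to Leighton and Shor [9].

The closest precedent we know for Theorem 3 is due to Cheon and Shader [10]. They show that an orthogonal matrix with a nowhere-zero column has at least order $N\log N$ nonzero entries, as the Haar matrix does. Distortion also depends on the sizes of the entries, and our argument is different.

### C. Edge-Preserving Filters

The bilateral filter is due to Tomasi and Manduchi [11]. We borrow the use of a separate guide image [12], an unnormalized form of the filter [13], Huber weights [14], and iteration with shrinking windows [15]. Our contribution is the schedule linking contrast to window size, together with its adversarial analysis. The reduction to lines in Lemma 3 follows the method of rotations, as used for distance-dependent thresholds by Brezis, Van Schaftingen and Yung [18].

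## III. Edge Based Defense

### A. Problem Setup

An image is a vector $x\in\mathbb R^\Omega$, where $\Omega=\{1,\dots,n\}^2$, $n\ge2$ is a power of two, and $N=n^2$. An *edge* is a pair of horizontally or vertically adjacent pixels with different values. Draw each edge as the unit segment separating its two pixels. The edges are *connected* if these segments and the outer border of the image form a connected set.

The adversary presents $\bar x=x+e$, where $\|e\|_\infty\le\epsilon$. A *front end* is any map $f:\mathbb R^\Omega\to\mathbb R^\Omega$ chosen independently of the classifier $g$. The white box distortion is
$$\Delta_f(x)=\sup_{\|e\|_\infty\le\epsilon}\big|g(f(x+e))-g(x)\big| .$$

A *selection front end* in an orthonormal basis $(\psi_k)$ has the form
$$f(\bar x)=\sum_{k\in S(\bar x)}\psi_k\psi_k^T\bar x,$$
with an arbitrary rule $S$. This includes the front end of [1] at every sparsity level. It operates at *high SNR* at $x$ if $S(x+e)$ is the same for all admissible $e$.

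### B. Bilateral Front End Description

Fix a power of two $R\le n$. Let $r_1\le\dots\le r_J$ be the list in which each of $1,2,4,\dots,R$ appears 25 times. For $u,v\in\Omega$, define
$$a_j=4\epsilon\Big(\frac R{r_j}\Big)^{1/4},\qquad \phi_j(d)=\frac{a_j}{\max(a_j,|d|)},\qquad k_j(u,v)=\frac{\mathbf 1\{|u-v|\le r_j\}}{(2r_j+1)^2}.$$
For a guide image $y$, stage $j$ is the linear filter
$$(B_j^yz)_u=z_u+\sum_{v\in\Omega}k_j(u,v)\,\phi_j(y_u-y_v)\,(z_v-z_u).$$
The matrix $B_j^y$ is symmetric and stochastic, so it does not increase the $\ell_2$ or $\ell_\infty$ norm.

The *bilateral front end* uses the observation as the guide at every stage:
$$f(\bar x)=B_1^{\bar x}B_2^{\bar x}\cdots B_J^{\bar x}\,\bar x. \tag{1}$$
It starts with large windows and a small contrast threshold, and ends with small windows and a large threshold. It takes $O(NR^2)$ operations.

Let $\kappa_j(d)=\phi_j(d)\mathbf 1\{|d|>a_j/2\}$. Summing geometric series gives two properties of the schedule:
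$$\sum_{i\ge j}a_i\le Ca_j,\qquad \sum_j\kappa_j(d)\le C\quad\text{for every }d. \tag{2}$$

### C. Characterizing the Reconstruction Error

We study the image along random digital lines. Choose $\alpha\in[-1,1]$ and $\beta\in[0,1)$ independently and uniformly. Partition $\Omega$ by the lines
$$\{(i,\ b+\lfloor\alpha i+\beta\rfloor):i\in\mathbb Z\},\qquad b\in\mathbb Z,$$
and exchange the two coordinates with probability $1/2$. Each line meets $\Omega$ in consecutive pixels, and pixels $s$ steps apart on a line are at distance $s$. Write $u\sim v$ if $u$ and $v$ share a line. A *run* is a maximal stretch of a line on which $x$ is constant.

**Lemma 1.** *For $u\ne v$, we have $\Pr(u\sim v)=1/(4|u-v|)$. If $x$ has at most $K$ edges, then in every such partition its value changes at most $K$ times in total along the lines, and there are at most $K+2n$ runs.*

The proof is in Appendix A. In particular, for $u\neq v$,
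$$k_j(u,v)\le r_j^{-1}\Pr(u\sim v)\,\mathbf 1\{|u-v|\le r_j\}. \tag{3}$$

**Proposition 1.** *If $x$ has at most $K$ edges and $\|y-x\|_\infty\le\epsilon$, then*
$$\|B_1^y\cdots B_J^yx-x\|_2\le C\epsilon\sqrt{KR}.$$

*Proof.* We have $\phi_j(y_u-y_v)|x_u-x_v|\le a_j+2\epsilon\le2a_j$. Each change of value along a line lies between at most $2r_j^2$ ordered pairs at distance at most $r_j$. By Cauchy–Schwarz and (3),
$$\|B_j^yx-x\|_2^2\le4a_j^2\sum_{u,v}k_j(u,v)\mathbf 1\{x_u\ne x_v\}\le8a_j^2Kr_j .$$
The stages are contractions, so the total error is at most $\sum_ja_j\sqrt{8Kr_j}\le C\epsilon\sqrt{KR}$. ∎

It follows that $\|f(x+e)-x\|_2\le\epsilon\sqrt N+C\epsilon\sqrt{KR}$. When $R$ has order $N/K$, the root-mean-square error per pixel is $O(\epsilon)$.

## IV. Analysis for Linear Classifiers

Throughout this section, $g(x)=w^Tx$.

### A. Impact of Adversarial Perturbation

The adversary changes both the input of (1) and its filters. To separate these effects, fix $x$ and write
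$$B_j=B_j^x,\qquad \bar B_j=B_j^{\bar x},\qquad M_j=B_1\cdots B_j,\qquad z^{(j)}=\bar B_{j+1}\cdots\bar B_J\bar x,$$
with $M_0=I$ and $z^{(J)}=\bar x$. Telescoping the sequence $M_jz^{(j)}$ gives
$$f(\bar x)-x=(M_Jx-x)+M_Je+\sum_{j=1}^JM_{j-1}(\bar B_j-B_j)z^{(j)}. \tag{4}$$
The matrices $M_j$ do not depend on the attack. Neither do the quantities
$$p_j(u)=\sum_vk_j(u,v)\phi_j(x_u-x_v),\qquad \theta_j(u)=\sum_vk_j(u,v)\kappa_j(x_u-x_v),$$
which satisfy $0\le\theta_j(u)\le p_j(u)\le1$. The next lemma controls the nonlinear part of (4).

**Lemma 2.** *For every admissible attack, $\big|((\bar B_j-B_j)z^{(j)})_u\big|\le C\epsilon\,\theta_j(u)$.*

*Proof.* Since $|d|\phi_i(d)\le a_i$, we have $\|\bar B_i\bar x-\bar x\|_\infty\le a_i$. Contractivity and (2) give $\|z^{(j)}-\bar x\|_\infty\le Ca_j$.

Fix $v$, and put $d=|x_u-x_v|$ and $\bar d=|\bar x_u-\bar x_v|$. Then $|\bar d-d|\le2\epsilon\le a_j/2$. If $d\le a_j/2$, both $\phi_j(d)$ and $\phi_j(\bar d)$ equal 1, so $v$ contributes nothing. Otherwise, with $d_*=\max(d,a_j)$,
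$$|\phi_j(\bar d)-\phi_j(d)|\le\frac{4\epsilon\,\phi_j(d)}{d_*},\qquad |z^{(j)}_v-z^{(j)}_u|\le\bar d+Ca_j\le Cd_* .$$
The product is at most $C\epsilon\kappa_j(d)$. Multiply by $k_j(u,v)$ and sum over $v$. ∎

We can now confine all possible errors to a fixed sum of line segments with small total length.

**Proposition 2.** *Let $x$ have at most $K$ edges. There are vectors $h_i$, independent of $e$, with*
$$\sum_i\|h_i\|_2\le C\epsilon\,(K+N/R),$$
*such that for every admissible attack $f(x+e)-x=\sum_it_ih_i$ for some $t_i\in[-1,1]$.*

*Proof.* We use the following geometric estimates, proved in Appendix A.

**Lemma 3.** *Let $x$ have at most $K$ edges.*

*(a) There are radii $\rho(u)\in[1,R]$ such that $p_j(u)\ge1/18$ whenever $r_j\le\rho(u)$, and $\sum_u1/\rho(u)\le C(K+N/R)$.*

*(b) We have $\sum_u\sum_j\theta_j(u)/r_j\le C(K+n)$.*

By (4) and Lemma 2, we may take the $h_i$ to be
$$M_Jx-x,\qquad \epsilon M_J\delta_u,\qquad C\epsilon\,\theta_j(u)M_{j-1}\delta_u\qquad(u\in\Omega,\ 1\le j\le J).$$
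By Proposition 1, the first has norm at most $C\epsilon\sqrt{KR}\le C\epsilon(K+N/R)$.

For the others, fix $u$, suppress it from the notation, and let $s_j=\|M_j\delta_u\|_2$. The vector $B_j\delta_u-(1-p_j)\delta_u$ has at most $(2r_j+1)^2$ nonzero entries, each at most $(2r_j+1)^{-2}$. Its norm is therefore at most $1/r_j$. Applying the contraction $M_{j-1}$ gives
$$s_j\le(1-p_j)s_{j-1}+1/r_j,\qquad s_0=1. \tag{5}$$

Let $j^*$ be the last index with $r_{j^*}\le\rho$, so that $r_{j^*}>\rho/2$. Since $(17/18)^{25}<1/4$, Lemma 3(a) and (5) give
$$s_{25(l+1)}\le\tfrac14s_{25l}+25\cdot2^{-l}\qquad\text{whenever }2^l\le\rho .$$
By induction, $s_{25l}\le100\cdot2^{-l}$ in this range. Hence $s_{j-1}$ and $s_j$ are at most $125/r_j$ for all $j\le j^*$.

For $j>j^*$, we use $\theta_j\le p_j$ in (5) to get $\theta_js_{j-1}\le s_{j-1}-s_j+1/r_j$. This telescopes:
$$s_J+\sum_{j>j^*}\theta_js_{j-1}\le s_{j^*}+\sum_{j>j^*}\frac1{r_j}\le\frac{300}{\rho}.$$
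Combining the two ranges, we obtain
$$s_J+\sum_j\theta_js_{j-1}\le\frac{300}{\rho}+125\sum_j\frac{\theta_j}{r_j}.$$
Now sum over $u$, apply Lemma 3, and use $n\le N/R$. ∎

### B. Ensemble Averaged Performance

We use the weight model of [1].

*Assumption.* The weights are i.i.d. with zero mean and zero median, the latter in the sense that $\Pr(w_u>0)=\Pr(w_u<0)=1/2$. We write $\mu=\mathbb E|w_u|$ and $\sigma^2=\mathbb Ew_u^2<\infty$.

Without a defense, the expected distortion is $\epsilon\mu N$. For every fixed vector $h$,
$$\mu\|h\|_2/\sqrt3\le\mathbb E|w^Th|\le\big(\mathbb E|w^Th|^2\big)^{1/2}=\sigma\|h\|_2 . \tag{6}$$
For the lower bound, note that $\mathbb E[w\mid\operatorname{sgn}w]=\mu\operatorname{sgn}w$, and apply Jensen's inequality followed by Khintchine's inequality.

*1. Bilateral Front End:*

**Theorem 1.** *For every $\epsilon>0$ and every image $x$ with at most $K$ edges, the front end (1) satisfies*
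$$\big(\mathbb E\,\Delta_f(x)^2\big)^{1/2}\le C\sigma\epsilon\,(K+N/R).$$
*Thus the single choice $R=n$ attenuates white box attacks by a factor $O((K+\sqrt N)/N)$ for every $K$.*

*Proof.* Proposition 2 gives $\Delta_f(x)\le\sum_i|w^Th_i|$ for every $w$. Apply Minkowski's inequality and (6). ∎

Exact sparsity is unnecessary. Define $V_\epsilon(x)=\sum\min(\epsilon,|x_u-x_v|)$, where the sum is over adjacent pairs.

**Corollary 1.** *For every image $x$, the front end (1) with parameter $2\epsilon$ satisfies $\mathbb E\Delta_f(x)\le C\sigma\,(V_\epsilon(x)+\epsilon N/R)$ against attacks of size $\epsilon$.*

*Proof.* Round $x$ down to a uniformly shifted copy of $\epsilon\mathbb Z$. The expected number of edges is $V_\epsilon(x)/\epsilon$, so some shift gives an image $x'$ with at most this many. Every attacked version of $x$ is within $2\epsilon$ of $x'$. Apply Theorem 1 to $x'$ and add $\mathbb E|w^T(x'-x)|\le\sigma\epsilon\sqrt N$. ∎

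*2. Arbitrary Front Ends:*

**Theorem 2.** *For $0\le K\le N$, every front end satisfies*
$$\sup_{x\text{ with at most }K\text{ edges}}\mathbb E\,\Delta_f(x)\ge\tfrac17\,\mu\epsilon\,(K+\sqrt N).$$
*Thus the order of attenuation in Theorem 1 is optimal.*

*Proof.* Let $q$ be the largest power of two with $2n(q-1)\le K$. Then $q\le n$ and $nq\ge(K+n)/4$. Divide $\Omega$ into $q^2$ equal squares. An image that is constant on each square has at most $K$ edges.

Call the supremum $L$, and assume that it is finite. Taking $e=0$ and using (6), the error $b(x)=f(x)-x$ has norm at most $\sqrt3L/\mu$ on all these images.

Let the attack $e$ equal $\pm\epsilon$ on each square, with the sign of the sum of the weights there and with ties broken arbitrarily. Then $\mathbb E\,w^Te\ge\mu\epsilon nq/\sqrt3$ by (6), and
$$\Delta_f(x)\ge w^Te+w^Tb(x+e).$$
Choose the values of $x$ on the squares independently and uniformly from $\{\epsilon,2\epsilon,\dots,H\epsilon\}$, independently of $w$. Given $w$, the laws of $x+e$ and $x$ differ by at most $q^2/H$ in total variation. Since $b$ is bounded and $\mathbb E\,w^Tb(x)=0$, it follows that $\mathbb E\,w^Tb(x+e)\to0$ as $H\to\infty$. Hence $L\ge\mu\epsilon nq/\sqrt3$, which proves the claim. ∎

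*3. Front Ends in an Orthonormal Basis:*

For the next two results, assume $C_0\sqrt N\le K\le N/C_0$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 3.** *For every orthonormal basis there are images $x',x''\in[0,1]^\Omega$, each with at most $K$ edges, those of $x''$ being connected, with the following property. Let $\epsilon\le N^{-4}$, and let $f$ be a selection front end in this basis. Suppose that the weights are Gaussian, or that $f$ operates at high SNR at the image in question. Then*
$$\mathbb E\,\Delta_f(x')\ge c\mu\epsilon\sqrt{KN},\qquad \mathbb E\,\Delta_f(x'')\ge c\mu\epsilon K\log(N/K).$$
*Thus no orthonormal basis attains the order $K/N$ when $K=o(N)$.*

The restriction on $\epsilon$ only fixes the contrast. Other budgets are covered by rescaling the images.

*Proof.* Define the *footprint* of $\psi_k$ by
$$F_k=\begin{cases}\{v:|\psi_k(v)|>N^{-2}\}&\text{if }|\psi_k^T\mathbf 1|\le N^{-2},\\ \Omega&\text{otherwise.}\end{cases}$$
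For a pixel $u$, give each index $k$ an independent Poisson clock of rate $\psi_k(u)^2$. Let $Z_u(t)$ be the union of the footprints whose clocks have rung by time $t$. The following lemma, proved in Appendix A, says that this union grows at least linearly in every basis.

**Lemma 4.** *If $N\ge256$ and $100\le t\le N$, then at least half of the pixels $u$ satisfy $\Pr(|Z_u(t)|>t/100)>1/2$.*

*Step 1: Reduction to a set of pixels.* For nonempty $T\subset\Omega$, let $\mathcal A=\{k:F_k\cap T\ne\emptyset\}$, and let $P$ be the projection onto the span of $\{\psi_k:k\in\mathcal A\}$. Consider
$$x=\xi_0\mathbf 1+\sum_{v\in T}\xi_v\delta_v,$$
where the coefficients are independent and uniform on $[0,1/2]$. For $k\in\mathcal A$, the variable $\psi_k^Tx$ has density at most $2N^2$. By a union bound, we can fix $x$ so that $|\psi_k^Tx|>N^{-3}/8$ for all $k\in\mathcal A$. We may also require that its edges are exactly the adjacent pairs meeting $T$, since this holds almost surely. We claim that
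$$\mathbb E\,\Delta_f(x)\ge c\mu\epsilon\sum_u\sqrt{P_{uu}} . \tag{7}$$

If some attack makes $f$ discard an index in $\mathcal A$, the resulting error has norm at least $N^{-3}/8\ge\epsilon N/8$. Then (7) follows from (6). So suppose that $S(x+e)\supset\mathcal A$ for every attack.

At high SNR, $f$ acts as a fixed projection $P'\succeq P$. Hence $\Delta_f(x)\ge\epsilon\|P'w\|_1$, and (6) gives (7) because $\|P'\delta_u\|_2^2=P'_{uu}\ge P_{uu}$.

For Gaussian weights, use $P(f(x+e)-x)=Pe$ and $\mathbb E[w\mid Pw]=Pw$. Jensen's inequality gives $\mathbb E\Delta_f(x)\ge\epsilon\,\mathbb E\|Pw\|_1$, and (7) again follows.

*Step 2: A random choice of $T$.* For fixed $T$, we have $1-e^{-tP_{uu}}=\Pr(Z_u(t)\cap T\ne\emptyset)$. Also,
$$\sqrt p=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tp})\,t^{-3/2}dt\qquad(p\ge0).$$
Suppose that a random set $T$ meets each fixed set of more than $t/100$ pixels with probability at least $\eta(t)$. Lemma 4 then gives
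$$\mathbb E_T\sum_u\sqrt{P_{uu}}\ge cN\int_{100}^N\eta(t)\,t^{-3/2}dt . \tag{8}$$

For $x'$, let $T$ consist of $q=\lfloor K/4\rfloor$ independent uniform pixels. This produces at most $K$ edges, and we may take $\eta(t)=1-e^{-qt/(100N)}$. The range $N/(2q)\le t\le N/q$ contributes at least $c\sqrt{KN}$ to (8).

For $x''$, let $T$ be the union of $q=\lfloor K/(3n)\rfloor$ independent uniform choices among the $2n$ rows and columns. This produces at most $K$ edges, and they are connected. Any set $Z$ meets at least $2\sqrt{|Z|}$ rows and columns in total, so we may take $\eta(t)=1-e^{-q\sqrt t/(10n)}$. The range $100\le t\le(n/q)^2$ contributes at least
$$cN\,\frac qn\int_{100}^{(n/q)^2}\frac{dt}t\ \ge\ cK\log(N/K).$$
In each case, fix a set $T$ that attains at least the expectation, and apply (7). ∎

**Proposition 3.** *In the two-dimensional Haar basis, keep coefficient $k$ exactly when $|\psi_k^T\bar x|>\epsilon\|\psi_k\|_1$. If $x$ has at most $K$ edges, then $\mathbb E\Delta_f(x)\le C\sigma\epsilon\sqrt{KN}$. If the edges are connected, then $\mathbb E\Delta_f(x)\le C\sigma\epsilon K\log(N/K)$.*

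*Proof.* Zero coefficients of $x$ remain zero, and every other coefficient has error at most $2\epsilon\|\psi_k\|_1$. As in [1, Lemma 1], this gives
$$\mathbb E\Delta_f(x)\le2\sigma\epsilon\sum_{k:\,\psi_k^Tx\ne0}\|\psi_k\|_1\le2\sigma\epsilon\Big(n+3\sum_{r=2,4,\dots,n}rN_r\Big),$$
where $N_r$ counts the dyadic squares of side $r$ on which $x$ is not constant. The estimate $N_r\le\min(K,N/r^2)$ proves the first bound.

Connected edges, together with the border, can be traversed by a walk of length at most $2(K+4n)$. Each piece of length $r$ meets the interiors of at most four dyadic squares of side $r$. Hence $N_r\le\min(CK/r,N/r^2)$, which proves the second bound. ∎

The last count also shows that an image with $K$ connected edges is $O(K)$-sparse in the Haar basis. For such images, the $K\,\mathrm{polylog}(N)$ conclusion of [1] therefore survives without localization, and the optimal factor over all bases is $\log(N/K)$.

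## V. Analysis for Neural Networks

Consider a fully connected network with $D$ hidden layers of arbitrary widths $m_1,\dots,m_D$:
$$g(x)=w_0^T\,\mathrm{ReLU}\big(W_D\cdots\mathrm{ReLU}(W_1x-b_1)\cdots-b_D\big).$$

*Assumptions.* The entries of $W_l$ are i.i.d. $\mathcal N(0,2/m_l)$, the vector $w_0$ is standard Gaussian, and each $b_l$ has the same law as $-b_l$. All these matrices and vectors are independent.

Write $\Delta_f^{\rm net}$ for the distortion of this network, and $\Delta_f^{\rm lin}$ for that of a linear classifier with standard Gaussian weights. We compare them by following Gaussian width through the layers, an approach used for random networks in [20].

**Theorem 4.** *For every front end, image and attack budget,*
$$\tfrac12\,\pi^{-D/2}\,\mathbb E\Delta_f^{\rm lin}(x)\le\mathbb E\Delta_f^{\rm net}(x)\le2^{1+D/2}\,\mathbb E\Delta_f^{\rm lin}(x).$$
*Thus, at fixed depth, all the orders of expected distortion in Section IV hold for the network, however many ReLU units the attack flips.*

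*Proof.* Let $\omega(U)=\mathbb E\sup_{z\in U}\gamma^Tz$, where $\gamma$ is standard Gaussian. This quantity is invariant under translation and negation of $U$. By the Sudakov–Fernique inequality [19, Theorem 7.2.11], a 1-Lipschitz map cannot increase it. Since $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, we obtain
$$\omega(\mathrm{ReLU}(U))\le\omega(U)\le\omega(\mathrm{ReLU}(U))+\omega(\mathrm{ReLU}(-U)). \tag{9}$$

Let $U_0$ consist of $x$ and all possible outputs $f(x+e)$. By monotone convergence, it suffices to treat finite subsets containing $x$. Let $U_l$ be the image of $U_0$ after $l$ layers. Conditionally on $U_{l-1}$, the set $U=W_lU_{l-1}-b_l$ has the same law as $-U$, and
$$\mathbb E\,\omega(U)=\sqrt{2/m_l}\;\mathbb E\|\gamma\|_2\;\omega(U_{l-1}),\qquad\gamma\in\mathbb R^{m_l}.$$
We have $\sqrt{2m_l/\pi}\le\mathbb E\|\gamma\|_2\le\sqrt{m_l}$. Applying (9) at each layer gives
$$\pi^{-D/2}\omega(U_0)\le\mathbb E\,\omega(U_D)\le2^{D/2}\omega(U_0).$$
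Finally, $\max_{U_0}|g-g(x)|$ lies between $\max_{U_0}g-g(x)$ and $\max_{U_0}g-\min_{U_0}g$. Hence $\mathbb E\Delta_f^{\rm net}$ lies between $\mathbb E\omega(U_D)$ and twice that value. Likewise, $\mathbb E\Delta_f^{\rm lin}$ lies between $\omega(U_0)$ and twice that value. ∎

## VI. Conclusions

For images with $K\ge\sqrt N$ edges, the optimal white box attenuation has order $K/N$. This is the order that [1] obtains, in terms of basis sparsity, against an attacker who does not know the defense. Reaching it requires neither high SNR nor a logarithmic loss, but it does require going beyond coefficient selection in an orthonormal basis.

As in [1], the analysis treats the weights as independent of the image. It does not establish robustness of trained networks, or a bound holding simultaneously for all images under one draw of the weights. Our front end also alters clean images, by the amount bounded in Proposition 1. We have not optimized the constants, and we report no experiments.

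## Appendix A: Proofs of Lemmas

### A. Random Digital Lines: Lemma 1

Consider first the lines before any exchange of coordinates. Distinct pixels with the same first coordinate never share a line. If $v-u=(s,d)$ with $s>0$, then given $\alpha$ the two pixels share a line with probability $(1-|\alpha s-d|)_+$. Averaging over $\alpha$ gives $1/(2s)$ if $|d|<s$, gives $1/(4s)$ if $|d|=s$, and gives zero otherwise. Averaging over the exchange of coordinates yields $1/(4|u-v|)$ in every case.

Now fix the partition. Join consecutive pixels $(i,y)$ and $(i+1,y')$ of a line by the grid path through $(i+1,y)$. All nonzero increments $y'-y$ have the sign of $\alpha$, so no adjacent pair of pixels is used by two of these paths. A change of value forces an edge on the corresponding path. There are therefore at most $K$ changes. At most $2n$ lines meet $\Omega$, so there are at most $K+2n$ runs. ∎

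### B. Geometry of the Edges: Lemma 3

*(a)* Let $\ell(u)$ be the number of pixels in the random run containing $u$. Let $\ell_0(u)$ be a median of $\ell(u)$, and put $\rho(u)=\min(R,\ell_0(u))$. The sum $\sum_u1/\ell(u)$ equals the number of runs, so
$$\sum_u\frac1{\rho(u)}\le\frac NR+2\,\mathbb E\sum_u\frac1{\ell(u)}\le\frac NR+2(K+2n).$$

Let $r=r_j\le\rho(u)$. With probability at least $1/2$, the run through $u$ contains $r$ consecutive pixels including $u$. Their distances from $u$ sum to at least $(r^2-1)/4$. By Lemma 1,
$$\#\{v:|v-u|\le r,\ x_v=x_u\}=1+\mathbb E\sum_{\substack{v\sim u,\ |v-u|\le r\\ x_v=x_u}}4|v-u|\ \ge\ 1+\frac{r^2-1}2 .$$
Since $\phi_j(0)=1$ and $(2r+1)^2\le9r^2$, we get $p_j(u)\ge1/18$.

*(b)* By (3) and $\kappa_j(0)=0$, the sum is at most the expectation of
$$\sum_j\frac1{r_j^2}\sum_{\substack{u\sim v\\0<|u-v|\le r_j}}\kappa_j(x_u-x_v).$$
By Lemma 1, it suffices to show that a line with $q$ runs contributes at most $Cq$.

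Call a run *short at stage $j$* if its length $\ell$ is less than $r_j$. At most $4\ell r_j$ of the ordered pairs counted at that stage have an endpoint in it. Over all stages at which it is short, the run therefore contributes at most $\sum_{j:r_j>\ell}4\ell/r_j\le C$.

Every remaining nonzero term joins two different runs, each of length at least $r_j$. Since $|u-v|\le r_j$, all the runs between them are shorter than both. There are at most $2q$ pairs of runs with this last property. Indeed, the shorter run of a pair, with ties broken arbitrarily, determines its partner as the nearest run on the given side that is at least as long.

For each such pair of runs, the difference $d$ of their values is fixed, and at most $2r_j^2$ ordered pixel pairs are counted at stage $j$. Its total contribution is at most $2\sum_j\kappa_j(d)\le C$, by (2). ∎

### C. Growth of Footprints: Lemma 4

Put $s=t/100$. Let $G$ be the set of pixels with $\Pr(|Z_u(t)|>s)\le1/2$, and suppose for a contradiction that $|G|\ge N/2+1$. Call $k$ *small* if $|F_k|\le s$. Let $\Pi$ be the projection onto the span of the basis vectors that are not small. We estimate $\mathbf 1_G^T\Pi\mathbf 1_G$ in two ways.

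*Lower estimate.* Every small $k$ has $|\psi_k^T\mathbf 1|\le N^{-2}$, so $\|\mathbf 1-\Pi\mathbf 1\|_2\le N^{-3/2}$. Hence
$$\sqrt N\,\|\Pi\mathbf 1_G\|_2\ge\mathbf 1_G^T\Pi\mathbf 1\ge|G|-1/N\ge N/2,$$
which gives
$$\mathbf 1_G^T\Pi\mathbf 1_G\ge N/4 . \tag{10}$$

*Upper estimate.* Let $u\in G$. If any clock that is not small rings, then $|Z_u(t)|>s$. Thus $1-e^{-t\Pi_{uu}}\le1/2$, and so $\Pi_{uu}\le1/t$. Since $\Pi$ is positive semidefinite,
$$|\Pi_{uv}|\le1/t\qquad(u,v\in G). \tag{11}$$

Next run only the small clocks for $u$, and let $Z'$ be the union of their footprints at time $t$. Divide time into rounds, ending a round as soon as the footprints rung during it cover more than $s$ pixels. A completed round covers at most $2s$ pixels, and the unfinished round covers at most $s$.

By the strong Markov property, the durations of the rounds are i.i.d. Because $u\in G$, each is at most $t$ with probability at most $1/2$. The probability of completing at least $i$ rounds by time $t$ is therefore at most $2^{-i}$. It follows that $\mathbb E|Z'|\le3s$.

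Define
$$b_{uv}=\sum_{k\text{ small}:\ v\in F_k}\psi_k(u)^2 .$$
Then $\mathbb E|Z'|=\sum_v(1-e^{-tb_{uv}})$. Using $1-e^{-y}\ge\frac35\min(1,y)$, we obtain
$$\sum_v\min(1/t,\,b_{uv})\le5s/t=1/20\qquad(u\in G). \tag{12}$$

For $u\ne v$, orthogonality gives $\Pi_{uv}=-\sum_{k\text{ small}}\psi_k(u)\psi_k(v)$. By Cauchy–Schwarz, the terms with both $u$ and $v$ in $F_k$ contribute at most $\sqrt{b_{uv}b_{vu}}\le\max(b_{uv},b_{vu})$ in absolute value. The other terms contribute at most
$$N^{-2}\sum_k\big(|\psi_k(u)|+|\psi_k(v)|\big)\le2N^{-3/2}.$$
Together with (11), this shows that for distinct $u,v\in G$,
$$|\Pi_{uv}|\le\min(1/t,b_{uv})+\min(1/t,b_{vu})+2N^{-3/2}.$$
Sum over $G\times G$, using (11) on the diagonal and (12) elsewhere. For $t\ge100$ and $N\ge256$, the result is
$$\mathbf 1_G^T\Pi\mathbf 1_G\le\frac N{100}+\frac N{10}+2\sqrt N<\frac N4 ,$$
which contradicts (10). ∎
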